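# A Short Proof of the Global and Superlinear Convergence of Schubert's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao showed that Schubert's sparse quasi-Newton method, combined with the Li–Fukushima line search, converges globally and superlinearly. The hypotheses are that the Jacobian is Lipschitz continuous and nonsingular on a bounded level set and, implicitly, that the initial matrix has the prescribed sparsity pattern. We give a short, self-contained proof under these hypotheses. Two elementary inequalities bound the length of the path and the secant errors in terms of each other, and together they bound both. A single Taylor expansion then gives unit steps, convergence to a solution, and the superlinear rate. The solution is unique within its connected component of the level set.

## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable. A quasi-Newton method with line search for the equation

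$$F(x)=0 \tag{1}$$

computes

$$B_kd_k=-F(x_k),\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

where $\alpha_k\in(0,1]$ and $B_k$ stands in for the Jacobian. Write $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. The accuracy of $B_k$ along the step is measured by the secant error

$$\delta_k=\frac{\|y_k-B_ks_k\|}{\|s_k\|}. \tag{3}$$

Broyden's update [1] generally makes $B_k$ dense, and Schubert [2] adapted it to sparse problems. The local theory of the sparse method is due to Broyden [3], Lam [4], and Marwil [5]. For Broyden-like methods, Griewank [6] obtained global convergence with a derivative-free line search. Li and Fukushima [7] later did so with a nonmonotone backtracking rule. Cao [8, Theorems 10–12] carried their result over to Schubert's method, and this is the result we prove again.

The proofs we know for this line search follow the plan of [7]; see [8] and, for multipoint updates, Burdakov and Kamandi [9]. One shows that the Cesàro means of $\delta_k^2$ tend to zero, extracts a subsequence, and obtains global convergence by a case analysis. One then shows that the residual contracts whenever $k$ is large and $\delta_k$ is small, and counts these iterations to get a linear rate. Only then does one obtain $\sum\|s_k\|<\infty$, and from it $\delta_k\to0$ and the superlinear rate.

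We prove $\sum\|s_k\|<\infty$ and $\sum\delta_k^2<\infty$ directly, before knowing that $F(x_k)\to0$. This removes the Cesàro means, the subsequences, the separate global convergence proof, the counting, and the linear rate. The new step, to our knowledge, is the coupling of two inequalities in Lemma 5. The estimate for the update is classical [5, 8], the square summability of the steps comes from [7], and the final expansion follows the idea of Dennis and Moré [10]. All of these are proved here.

Two points in the statement of [8] need correction. First, $B_0$ must have the sparsity pattern. This is used in [8, equation (35)] without being stated. Second, the limit is called "the unique solution" there, but the hypotheses give uniqueness only within a connected component of the level set. We show by examples that both corrections are necessary. We add no other hypothesis, and we do not need the assumption in [8] that a solution exists.

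Section 2 treats the update. Section 3 contains the algorithm and its convergence proof. The two examples are in Section 4, and Section 5 closes with remarks.

## 2. Schubert's Update

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A sparsity pattern is given by coordinate subspaces $Z_1,\dots,Z_n$ of $R^n$. Let $S_i$ be the orthogonal projection onto $Z_i$, and let $Z$ be the space of matrices whose $i$th row lies in $Z_i$ for every $i$. Schubert's update, in Marwil's relaxed form, is

$$B_{k+1}=B_k+\sum_{i:\,S_is_k\neq0}\theta_k^i\,\frac{e_i^T(y_k-B_ks_k)}{\|S_is_k\|^2}\,e_i(S_is_k)^T,\qquad |\theta_k^i-1|\le\hat\theta. \tag{4}$$

Here $e_i$ is the $i$th coordinate vector, $\hat\theta\in(0,1)$ is fixed, and the $\theta_k^i$ are any admissible numbers that make $B_{k+1}$ nonsingular. They exist when $B_k$ is nonsingular: if all of them equal $\theta$, then $\det B_{k+1}$ is a polynomial in $\theta$ that is nonzero at $\theta=0$. Put $c=(1-\hat\theta^2)^{1/2}$.

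**Lemma 1.** *Let $s_k\ne0$, let $B_k,A\in Z$, and suppose that $As_k=y_k$. Then $B_{k+1}\in Z$ and*

$$\|B_{k+1}-A\|_F^2+c^2\delta_k^2\le\|B_k-A\|_F^2. \tag{5}$$

*Proof.* It is clear from (4) that $B_{k+1}\in Z$. Let $u^T$ be the $i$th row of $B_k-A$, and put $v=S_is_k$ and $\theta=\theta_k^i$. Since $u\in Z_i$, the number $w=u^Tv=u^Ts_k$ is the $i$th entry of $B_ks_k-y_k$. If $v\neq0$, the $i$th row of $B_{k+1}-A$ has squared norm

$$\Big\|u-\frac{\theta w}{\|v\|^2}v\Big\|^2=\|u\|^2-\theta(2-\theta)\frac{w^2}{\|v\|^2}\le\|u\|^2-c^2\frac{w^2}{\|s_k\|^2}.$$

If $v=0$, the row is unchanged and $w=0$, so the same bound holds. Summing over $i$ gives (5). □

## 3. The Algorithm

The following is Algorithm 3 of [8]. Throughout, $r_k=\|F(x_k)\|$.

**Algorithm 2.**

*Step 0.* Fix $\rho,\beta\in(0,1)$, $\sigma_1,\sigma_2>0$, and numbers $\varepsilon_k>0$ with $\sum_k\varepsilon_k\le\varepsilon<\infty$. Take $x_0\in R^n$ and a nonsingular $B_0$, and start with $k=0$.

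*Step 1.* If $r_k=0$, stop. Otherwise put $d_k=-B_k^{-1}F(x_k)$.

*Step 2.* Take $\alpha_k=1$ if

$$\|F(x_k+d_k)\|+\sigma_2\|d_k\|^2\le\rho r_k. \tag{6}$$

Otherwise take for $\alpha_k$ the first of the numbers $t=1,\beta,\beta^2,\dots$ that satisfies

$$\|F(x_k+td_k)\|+\sigma_1\|td_k\|^2\le(1+\varepsilon_k)r_k. \tag{7}$$

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, form $B_{k+1}$ by (4), increase $k$ by one, and return to Step 1.

Since $\varepsilon_kr_k>0$, inequality (7) holds for all small $t$, so Step 2 terminates. If the algorithm stops, it has solved (1). We therefore suppose that it does not, so that $r_k>0$ and $s_k\ne0$ for all $k$.

**Assumption 3.**

(i) The set $\Omega=\{x:\|F(x)\|\le e^{\varepsilon}r_0\}$ is bounded.

(ii) For some $L>0$, we have $\|F'(x)-F'(y)\|_F\le L\|x-y\|$ for all $x,y\in\Omega$.

(iii) The Jacobian is nonsingular at each point of $\Omega$.

(iv) The matrices $B_0$ and $F'(x)$, $x\in\Omega$, belong to $Z$.

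We begin with some routine estimates. They do not require $\Omega$ to be convex.

**Lemma 4.** *Under Assumption 3, $\sum_k\|s_k\|^2<\infty$. Moreover, there are $m,\tau>0$ such that, for all $k$ and all $\|h\|\le\tau$, we have $x_k+h\in\Omega$ and*

$$\|F(x_k+h)-F(x_k)-F'(x_k)h\|\le L\|h\|^2, \tag{8}$$

$$\|F(x_k+h)-F(x_k)\|\ge m\|h\|. \tag{9}$$

*Proof.* Whichever test accepts the step,

$$r_{k+1}+\min\{\sigma_1,\sigma_2\}\|s_k\|^2\le(1+\varepsilon_k)r_k.$$

Hence $r_k\le \bar r:=r_0\prod_{j\ge0}(1+\varepsilon_j)<e^\varepsilon r_0$, and summation gives $\min\{\sigma_1,\sigma_2\}\sum_k\|s_k\|^2\le r_0+\varepsilon\bar r$.

The iterates lie in the compact set $\{x:\|F(x)\|\le\bar r\}$, which is contained in the interior of $\Omega$. So for some $\tau>0$ all the closed balls of radius $\tau$ about the $x_k$ lie in $\Omega$, and (8) follows from (ii). By (iii) and compactness, there is $m>0$ with $\|F'(x)h\|\ge2m\|h\|$ for all $x\in\Omega$ and all $h$. Decreasing $\tau$ so that $L\tau\le m$, we get (9) from (8). □

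The next lemma is the main step.

**Lemma 5.** *Under Assumption 3,*

$$\sum_k\|s_k\|<\infty\qquad\text{and}\qquad\sum_k\delta_k^2<\infty.$$

*Proof.* Let $\eta=\min\{\tau,cm/(4L)\}$. By Lemma 4, we can fix $p$ with $\sum_{k\ge p}\|s_k\|^2\le\eta^2$. For $q\ge p$, put

$$\ell=\sum_{k=p}^q\|s_k\|,\qquad \Delta=\Big(\sum_{k=p}^q\delta_k^2\Big)^{1/2}.$$

We first bound $\ell$ in terms of $\Delta$. By (2),

$$y_k-B_ks_k=y_k+\alpha_kF(x_k)=F(x_{k+1})-(1-\alpha_k)F(x_k).$$

This vector has norm $\delta_k\|s_k\|$, so

$$\|y_k\|\le\alpha_kr_k+\delta_k\|s_k\|,\qquad r_{k+1}\le(1-\alpha_k)r_k+\delta_k\|s_k\|.$$

When we add these inequalities, $\alpha_k$ cancels. With (9), we obtain for $k\ge p$

$$m\|s_k\|\le\|y_k\|\le r_k-r_{k+1}+2\delta_k\|s_k\|.$$

Summation and the Cauchy–Schwarz inequality give

$$m\ell\le r_p+2\eta\Delta. \tag{10}$$

Next we bound $\Delta$ in terms of $\ell$; this is a quantitative form of the summability statement in [7, Lemma 2.5]. For $k\ge p$, let $A_k=\int_0^1F'(x_k+ts_k)\,dt$. The segment of integration lies in $\Omega$, so

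$$A_k\in Z,\qquad A_ks_k=y_k,\qquad \|A_{k+1}-A_k\|_F\le\frac L2\big(\|s_k\|+\|s_{k+1}\|\big).$$

Define

$$a_k=\Big(\|B_k-A_k\|_F^2+c^2\sum_{j=p}^{k-1}\delta_j^2\Big)^{1/2}.$$

The Euclidean triangle inequality, followed by Lemma 1, gives

$$a_{k+1}-\|A_{k+1}-A_k\|_F\le\Big(\|B_{k+1}-A_k\|_F^2+c^2\sum_{j=p}^{k}\delta_j^2\Big)^{1/2}\le a_k.$$

For $k=q$, the right inequality shows that $c\Delta\le a_q$. Summing the outer inequality over $p\le k<q$ shows that $a_q\le a_p+L\ell$. Thus

$$c\Delta\le a_p+L\ell. \tag{11}$$

Finally, insert (10) into (11). Since $2L\eta/m\le c/2$,

$$c\Delta\le a_p+\frac{Lr_p}{m}+\frac c2\Delta.$$

So $\Delta$ is bounded independently of $q$, and by (10) so is $\ell$. □

We can now prove global convergence, acceptance of the unit step, and the superlinear rate together.

**Theorem 6.** *Let Assumption 3 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2. Then $\{x_k\}$ converges to a solution $x^*$ of (1), and*

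$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|).$$

*Moreover, with $\sigma=\max\{\sigma_1,\sigma_2\}$, we have for all large $k$*

$$\alpha_k=1,\qquad \|F(x_k+d_k)\|+\sigma\|d_k\|^2\le\rho\|F(x_k)\|. \tag{12}$$

*Proof.* By Lemma 5, $x_k$ converges to some $x^*$, and $\delta_k\to0$. Put

$$t_k=\min\{1,\alpha_k/\beta\},\qquad h_k=t_kd_k.$$

If $\alpha_k<1$, then $t_k$ is a step length that failed (7). In all cases $h_k$ is a multiple of $s_k$ with $\|h_k\|\le\|s_k\|/\beta\to0$.

By (3) and (8), $(F'(x_k)-B_k)s_k=o(\|s_k\|)$, and hence $(F'(x_k)-B_k)h_k=o(\|h_k\|)$. Since $B_kh_k=-t_kF(x_k)$, a second use of (8) gives

$$F(x_k+h_k)=(1-t_k)F(x_k)+o(\|h_k\|).$$

Comparing this with (9), we find $m\|h_k\|\le t_kr_k+o(\|h_k\|)$, so $\|h_k\|=O(t_kr_k)$. Therefore

$$\|F(x_k+h_k)\|+\sigma\|h_k\|^2\le(1-t_k)r_k+o(t_kr_k). \tag{13}$$

For large $k$ the right side is less than $r_k$, so $t_k$ satisfies (7). This forces $\alpha_k=t_k=1$, and (13) becomes

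$$r_{k+1}+\sigma\|d_k\|^2=o(r_k).$$

Hence (12) holds for large $k$, and $r_k\to0$, so that $F(x^*)=0$. Applying (9) at $x_{k+1}$ with $h=x^*-x_{k+1}$, and using the differentiability of $F$ at $x^*$, we conclude that

$$m\|x_{k+1}-x^*\|\le r_{k+1}=o(r_k)=o(\|x_k-x^*\|).\qquad □$$

It remains to say in what sense $x^*$ is unique. This question concerns $F$ alone and is not argued in [8]. We settle it by the classical continuation method; see [11] for background.

**Proposition 7.** *Under Assumption 3(i)–(iii), each connected component of $\Omega$ contains at most one solution of (1). In particular, if $\Omega$ is connected, the limit in Theorem 6 is the only solution in $R^n$.*

*Proof.* The vector field $-F'(x)^{-1}F(x)$ is continuous near $\Omega$ and Lipschitz on $\Omega$. Along its trajectories, $F(x(t))=e^{-t}F(x(0))$. A trajectory starting in the compact set $\Omega$ therefore stays there and exists for all $t\ge0$. By Gronwall's inequality, it is unique and depends continuously on $x(0)\in\Omega$.

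Its speed is $O(e^{-t})$, uniformly in $x(0)$. So $x(0)\mapsto\lim_{t\to\infty}x(t)$ is a continuous map from $\Omega$ to the set of solutions, and it fixes each solution. The solutions all lie in $\Omega$ and are isolated by (iii). The map is thus constant on each component of $\Omega$, and both assertions follow. □

## 4. Examples

The following examples justify the two corrections described in Section 1.

**Example 8** (the solution need not be unique). Let $n=1$, $F(x)=x^2-1$, $x_0=1.1$, $B_0=1$, and $e^\varepsilon=2$. The set $\Omega=\{x:|x^2-1|\le0.42\}$ is bounded and does not contain $0$. Assumption 3 and the hypotheses of [8] hold, yet both $1$ and $-1$ solve (1).

**Example 9** (the condition $B_0\in Z$ cannot be dropped). Let $F(x)=x$ on $R^2$, let $Z$ consist of the diagonal matrices, and take $\theta_k^i=1$, $\rho=0.9$, and $\sigma_2=0.001$. Put

$$x_0=\begin{pmatrix}2\\-1\end{pmatrix},\qquad B_0=\frac1{25}\begin{pmatrix}28&-6\\6&13\end{pmatrix},\qquad Q=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

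All hypotheses hold except $B_0\in Z$. We have $d_0=(-5/4,\,5/2)^T$, and the unit step gives

$$x_1=\frac34Qx_0,\qquad B_1=\frac1{25}\begin{pmatrix}13&-6\\6&28\end{pmatrix}=QB_0Q^{-1}.$$

For this $F$ and $Z$, the unit-step iteration commutes with scalings of $x$ and with signed permutations of the coordinates. It therefore generates $x_k=(3/4)^kQ^kx_0$ and the nonsingular matrices $B_k=Q^kB_0Q^{-k}$. Since $\|d_k\|=\frac54r_k$ and $r_k\le\sqrt5$, every unit step passes (6). So these are the iterates of Algorithm 2, and they converge only linearly.

## 5. Remarks

Lemma 5 also gives a rate under Assumption 3. For large $k$ the step is a unit step, so $r_{k+1}=\delta_k\|s_k\|$, while $m\|s_k\|\le\|y_k\|\le2r_k$. Hence $C=\sum_k(r_{k+1}/r_k)^2$ is finite, and the inequality of arithmetic and geometric means yields

$$r_k\le r_0\,(C/k)^{k/2},\qquad k\ge1.$$

The constant $C$ depends on the run. Local rates of this form are known for Broyden's method; see [12] and the references there.

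If every $Z_i$ equals $R^n$ and $\theta_k^i$ does not depend on $i$, then Assumption 3(iv) is automatic and (4) is the Broyden-like update. Section 3 therefore also proves the global and superlinear convergence result of Li and Fukushima [7] for that update.
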